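# A short proof of the Bernstein–von Mises theorem for compound Poisson processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic compound Poisson process is observed at $n$ equally spaced times, and the logarithm of its Lévy density is given a uniform wavelet series prior. Nickl and Söhl showed that the posterior obeys a Bernstein–von Mises theorem in multi-scale spaces, with efficient covariance. We give a short proof. A Lipschitz stability estimate and Bernstein's inequality show that the whole posterior is close to a Gaussian law in total variation. A commutator estimate then identifies the centre and covariance at all scales at once. The argument also lowers the required smoothness from $s>5/2$ to $s>3/2$, relaxes the condition on the weights from $\omega_l/l^4\to\infty$ to $\omega_l/\sqrt l\to\infty$, and sharpens the contraction rate in supremum norm.

## 1. Introduction

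Credible sets in a statistical inverse problem can be read as confidence sets when the posterior is asymptotically Gaussian with the right centre and covariance. For non-linear problems with an infinite-dimensional parameter, this has usually been laborious to prove. A basic example is *decompounding*: the Lévy measure of a compound Poisson process is to be recovered from increments, each of which is a sum of an unobserved number of jumps. Estimators and their limit laws are studied in [4, 8, 15], information bounds in [20], and posterior contraction for the law of the increments in [12].

Nickl and Söhl [16] proved a functional Bernstein–von Mises theorem for this problem by the Laplace transform method of [5, 6, 7]. They first construct tests from a spectral estimator to obtain a suboptimal contraction rate. They then expand the log-likelihood to fifth order, bound a series of empirical processes, and change variables in the posterior along each least favourable direction. This gives a supremum norm rate, which is used in turn to prove tightness. We know of no other proof of their theorem. Among recent works on other models, [9] also uses Laplace transforms, while [19] replaces them by Stein's method.

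The present proof has three steps.

1. The bound on the intensity that makes the model identifiable also makes it Lipschitz stable in $L^2$. This follows from Parseval's identity, and supplies the estimate whose absence is noted in [16, Section 3.1].
2. Bernstein's inequality on a finite net then both localises the posterior and shows that the log-likelihood is uniformly close to a quadratic. As the prior is flat, the posterior is close to a Gaussian in total variation. Only the first derivative of the forward map is needed.
3. The prior has dimension $d$, and each of the $d$ relevant influence functions lies within $O(1/d)$ of the span of the scores. The squared errors therefore sum to $O(1/d)$, so the Gaussian of step 2 can be coupled directly to the limit.

Step 2 is Le Cam's classical argument [21, Chapter 10] in growing dimension. For that setting see [10, 13, 14], and see [2, 3, 18] for the idea of deducing results on functionals from it. The paper [18] is closest in spirit; its general theorem takes bounds on identification and on the sieve bias as hypotheses, and steps 1 and 3 play these roles here. The convolution series approach to decompounding goes back to [4]. The score operator, its inversion, and the splitting of the least favourable direction into a multiplier and a smooth part are due to [16, Section 3.2 and Lemma 14]. The commutator estimate is known in numerical analysis as superapproximation [17, 1]. We prove all that we use of these ideas. Beyond elementary analysis and probability, we quote only basic properties of wavelets and Bernstein's inequality.

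Section 2 describes the model and Section 3 states the results. Section 4 derives them from the Gaussian approximation, which is proved in Section 5.

## 2. Model and prior

### 2.1. Basic definitions

Let $I=(-1/2,1/2]$ be the circle, with addition modulo one and Lebesgue measure $\Lambda$. The norms $\|\cdot\|_q$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\Lambda$. Distances, Hölder spaces $C^s$ and the norm $\|\cdot\|_{\rm Lip}$ (supremum plus Lipschitz constant) are those of the circle.

Consider a compound Poisson process on $I$ with Lévy density $\nu=e^v$ and intensity $\lambda=\int\nu$. Its increments $X_1,\dots,X_n$ over time steps of fixed length $\Delta$ are i.i.d. with law

$$
P_\nu=e^{-\Delta\lambda}\Big(\delta_0+\sum_{j\ge1}\frac{\Delta^j\nu^{*j}}{j!}\Big). \tag{1}
$$

Put $m=\delta_0+\Lambda$, and norm $L^q(m)$ by $|f|_q=|f(0)|+\|f\|_q$. Throughout, $q\in\{2,\infty\}$. If $f\in L^q(m)$ is identified with the measure $f\,dm$, convolution of measures becomes $(f*g)(0)=f(0)g(0)$ and

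$$
(f*g)(x)=f(0)g(x)+g(0)f(x)+\int f(x-y)g(y)\,dy,\qquad x\ne0. \tag{2}
$$

Young's inequality gives $|f*g|_q\le|f|_q|g|_q$. Thus $L^q(m)$ is a commutative Banach algebra with unit $1_{\{0\}}$, and we write $\operatorname{Exp}$ for its exponential. By (1), the $m$-density of $P_\nu$ is

$$
p_v=\operatorname{Exp}(T\nu),\qquad\text{where}\quad Tf=\Delta\Big(f1_{\{0\}^c}-1_{\{0\}}\int f\,d\Lambda\Big).
$$

The map $T$ is linear, $|Tf|_q\le2\Delta\|f\|_q$ and $\int Tf\,dm=0$.

The data come from $P=P_{\nu_0}$, where $\nu_0=e^{v_0}$ has intensity $\lambda_0$, and we set $p_0=p_{v_0}$. We write $Pf=\int f\,dP$ and $\mathbb P_nf=n^{-1}\sum_if(X_i)$. The norm and inner product of $L^2(P)$ are $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$. Constants $c,C$, and those implicit in $\lesssim$ and $\approx$, do not depend on $n$, which is always taken large enough.

### 2.2. Likelihood, prior and posterior

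Let $\{\psi_{lk}:l\ge-1,\ 0\le k<2^l\vee1\}$ be a sufficiently regular periodised Daubechies basis, with $\psi_{-1,0}=1$. The wavelets with $l<J$ span a space $V_J$ of dimension $d=2^J$. Let $K$ be the orthogonal projection onto $V_J$. We use the following standard facts [11, Chapter 4].

- We have $|\psi_{lk}|\lesssim2^{l/2}$, and $\psi_{lk}$ is supported in an arc of length $O(2^{-l})$. At each level these arcs have bounded overlap.
- The kernel of $K$ satisfies $|K(x,y)|\lesssim d\,1\{|x-y|\le C/d\}$. In particular $K$ is bounded on $L^\infty$, uniformly in $J$.
- For $g\in C^s$ we have $\|g-Kg\|_\infty\lesssim d^{-s}\|g\|_{C^s}$.

The first fact gives, for $u\in V_J$,

$$
\|u\|_\infty\lesssim\sum_{l<J}2^{l/2}\max_k|\langle u,\psi_{lk}\rangle|\lesssim\sqrt d\,\max_{l<J,k}|\langle u,\psi_{lk}\rangle|\le\sqrt d\,\|u\|_2. \tag{3}
$$

For $u\in V_J$ and Lipschitz $\varphi$ we have $(\varphi u-K(\varphi u))(x)=\int K(x,y)(\varphi(x)-\varphi(y))u(y)\,dy$. The second fact and Young's inequality thus give the commutator estimate

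$$
\|\varphi u-K(\varphi u)\|_q\lesssim d^{-1}\|\varphi\|_{\rm Lip}\|u\|_q,\qquad u\in V_J. \tag{4}
$$

The prior $\Pi$ of [16] draws $v=\log\nu$ uniformly from the box

$$
\Theta=\{v\in V_J:|\langle v,\psi_{lk}\rangle|<Ba_l\text{ for all }l<J,\ k\},\qquad a_l=2^{-l}(l^2+1)^{-1},
$$

where $B>0$ is fixed. By the first inequality in (3), $\Theta$ is bounded in $L^\infty$, uniformly in $J$. The posterior $\Pi_n=\Pi(\cdot\,|X_1,\dots,X_n)$ has density on $\Theta$ proportional to $e^{\ell_n(v)}$, where $\ell_n(v)=n\mathbb P_n\log p_v$.

**Assumption 1.** The density $\nu_0$ is strictly positive and belongs to $C^s$ for some $s>3/2$. There is $\gamma>0$ with $|\langle v_0,\psi_{lk}\rangle|\le(B-\gamma)a_l$ for all $l,k$. Every $v\in\Theta$ satisfies $\Delta\int e^v<\pi$. The level $J=J_n$ is chosen so that

$$
(n/\log n)^{1/(2s+1)}\lesssim2^J\lesssim n^{1/(2s+1)}.
$$

The setting of [16] is the special case $s>5/2$, $2^J\approx n^{1/(2s+1)}$. We put

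$$
\varepsilon=\varepsilon_n=\sqrt{d\log n/n},
$$

and record that

$$
d^{-s}\lesssim\varepsilon,\qquad J\approx\log n,\qquad d^2(\log n)^a/\sqrt n\to0\quad\text{for every }a. \tag{5}
$$

## 3. Main results

Assumption 1 is in force from now on.

### 3.1. Contraction in supremum norm

**Theorem 2.** *There is a constant $C$ such that $\Pi_n(\|\nu-\nu_0\|_\infty>C\varepsilon_n)\to0$ in probability.*

For $2^J\approx n^{1/(2s+1)}$ the rate is $n^{-s/(2s+1)}(\log n)^{1/2}$. This contains [16, Theorem 2], where the power of the logarithm exceeds $3$. For $2^J\approx(n/\log n)^{1/(2s+1)}$ we obtain the minimax rate $(\log n/n)^{s/(2s+1)}$.

### 3.2. Scores and influence functions

Let $\rho=\operatorname{Exp}(-T\nu_0)$, so that $\rho*p_0=1_{\{0\}}$. For $h,\psi\in L^2(\Lambda)$ define

$$
Ah=\frac{p_0*T(\nu_0h)}{p_0},\qquad S\psi(x)=\frac1\Delta\int(\psi1_{\{0\}^c})(x+y)\,\rho(y)\,dm(y).
$$

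In the notation of [16], $A$ is the score operator $A_{\nu_0}$, the measure $\rho\,dm$ is $\pi_{\nu_0}$, and $S\psi=(A_{\nu_0}^*)^{-1}[\psi1_{\{0\}^c}]$. Explicitly,

$$
\Delta\,S\psi(x)=\rho(0)\psi(x)1_{\{x\ne0\}}+\int\psi(y)\rho(y-x)\,dy. \tag{6}
$$

By (1), $p_0$ is bounded above and away from zero. Also $\rho\in L^\infty(m)$. Hence

$$
\|f\|_P\approx|f|_2,\qquad|Ah|_q\lesssim\|h\|_q,\qquad|S\psi|_q\lesssim\|\psi\|_q. \tag{7}
$$

**Lemma 3.** *(a) For $h,\psi\in L^2(\Lambda)$ we have $P(Ah)=P(S\psi)=0$, and*

$$
\langle Ah,S\psi\rangle_P=\langle\nu_0h,\psi\rangle,\qquad\|Ah\|_P\approx\|h\|_2.
$$

*(b) Let $Q$ be the orthogonal projection of $L^2(P)$ onto $AV_J$. Then*

$$
\|S\psi-QS\psi\|_P\lesssim d^{-1}\|\psi\|_2\qquad\text{for all }\psi\in V_J.
$$

*Proof.* (a) Total mass is multiplicative under convolution, so $P(Ah)=\int T(\nu_0h)\,dm=0$. For $f\in L^2(m)$, Fubini's theorem gives

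$$
\int S\psi\cdot(p_0*f)\,dm=\frac1\Delta\int\psi1_{\{0\}^c}\cdot(\rho*p_0*f)\,dm=\frac1\Delta\langle\psi,f\rangle.
$$

The choice $f=1_{\{0\}}$ gives $P(S\psi)=0$, and $f=T(\nu_0h)$ gives the duality identity. Taking $\psi=h$ in that identity yields $\|h\|_2^2\lesssim\|Ah\|_P\|h\|_2$. The reverse bound is in (7).

(b) The function $w=\rho*(p_0S\psi)$ has $\int w\,dm=0$ by (a). Therefore $w=T(\nu_0\tilde\psi)$ for $\tilde\psi=w/(\Delta\nu_0)$, and so $A\tilde\psi=S\psi$.

Off the origin, $p_0$ and $\rho$ coincide with the functions $e^{\mp\Delta\lambda_0}\sum_{j\ge1}(\pm\Delta)^j\nu_0^{*j}/j!$. These are Lipschitz on the circle, because Lebesgue convolution with $f$ multiplies the Lipschitz norm by at most $\|f\|_1$. For the same reason, (6) and (2) show that off the origin

$$
S\psi=\Delta^{-1}\rho(0)\psi+b_1,\qquad w=\rho(0)p_0S\psi+b_2,\qquad\|b_i\|_{\rm Lip}\lesssim\|\psi\|_2.
$$

Thus $\tilde\psi=\varphi\psi+b$ almost everywhere, where $\varphi=\rho(0)^2p_0/(\Delta^2\nu_0)$ is a fixed Lipschitz function and $\|b\|_{\rm Lip}\lesssim\|\psi\|_2$. Applying (4) to the products $\varphi\cdot\psi$ and $b\cdot1$, we find

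$$
\|S\psi-QS\psi\|_P\le\|A\tilde\psi-AK\tilde\psi\|_P\lesssim\|\tilde\psi-K\tilde\psi\|_2\lesssim d^{-1}\|\psi\|_2.\qquad\square
$$

The function $S\psi$ is a score, and it represents the derivative of $v\mapsto\langle e^v,\psi\rangle$. It is therefore the efficient influence function, and $\|S\psi\|_P^2$ is the information bound of [16, 20].

### 3.3. The multi-scale Bernstein–von Mises theorem

For positive weights $\omega=(\omega_l)$, the multi-scale space $\mathcal M_0(\omega)$ of [6] consists of the arrays $x=(x_{lk})$ with $\omega_l^{-1}\max_k|x_{lk}|\to0$. It is a separable Banach space under the norm

$$
\|x\|_\omega=\sup_l\omega_l^{-1}\max_k|x_{lk}|.
$$

Functions are identified with their arrays of wavelet coefficients. The bounded Lipschitz distance between two laws on a normed space $E$ is

$$
\beta_E(\kappa,\kappa')=\sup\Big\{\Big|\int G\,d(\kappa-\kappa')\Big|:\ G:E\to\mathbb R,\ \|G\|_{\rm Lip}\le1\Big\}.
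$$

We use the centring and the limit of [16]. The centring $\hat\nu\in V_J$ has coefficients

$$
\hat\nu_{lk}=\langle\nu_0,\psi_{lk}\rangle+\mathbb P_nS\psi_{lk}\quad(l<J),\qquad\hat\nu_{lk}=0\quad(l\ge J).
$$

The limit $\mathcal N_{\nu_0}$ is the law of the centred Gaussian array $\mathbb X$ with $E\,\mathbb X_{lk}\mathbb X_{l'k'}=\langle S\psi_{lk},S\psi_{l'k'}\rangle_P$.

**Theorem 4.** *Suppose $\omega_l/\sqrt l\to\infty$. Then $\mathcal N_{\nu_0}$ is a tight Borel probability measure on $\mathcal M_0(\omega)$ and, for $\nu$ drawn from the posterior,*

$$
\beta_{\mathcal M_0(\omega)}\Big(\mathcal L\big(\sqrt n(\nu-\hat\nu)\,\big|\,X_1,\dots,X_n\big),\ \mathcal N_{\nu_0}\Big)\to0\quad\text{in probability.}
$$

This contains the main result of Nickl and Söhl [16, Theorem 7], which assumes $s>5/2$ and $\omega_l/l^4\uparrow\infty$.

### 3.4. Functionals of the Lévy measure

The limit theorem for distribution functions [16, Theorem 9] follows as in [6, 16]; we include the deduction. Define

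$$
Lx(t)=\sum_{l,k}x_{lk}\int_{-1/2}^t\psi_{lk},\qquad t\in I.
$$

Then $H=L\nu$ is the distribution function of $\nu$, the intensity is $\lambda=H(1/2)$, and $F=H/\lambda$ is the distribution function of the jumps. Define $\hat H,\hat\lambda,\hat F$ from $\hat\nu$, and $H_0,F_0$ from $\nu_0$, in the same way.

**Theorem 5.** *Let $\mathbb H=L\mathbb X$. The posterior laws of $\sqrt n(H-\hat H)$, $\sqrt n(\lambda-\hat\lambda)$ and $\sqrt n(F-\hat F)$ converge in probability to the laws of*

$$
\mathbb H,\qquad\mathbb H(1/2),\qquad\big(\mathbb H-F_0\,\mathbb H(1/2)\big)/\lambda_0,
$$

*for the distances $\beta_{L^\infty(I)}$, $\beta_{\mathbb R}$ and $\beta_{L^\infty(I)}$ respectively.*

*Proof.* Wavelets with $l\ge0$ have integral zero. At each level, only the boundedly many whose supporting arcs contain $t$ or $1/2$ contribute to $Lx(t)$. Hence $\|Lx\|_\infty\lesssim\sum_l2^{-l/2}\max_k|x_{lk}|$, and $L$ is bounded on $\mathcal M_0(\omega)$ for $\omega_l=l+2$. Theorem 4 now gives the first two limits.

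For the third, put $\mathbb H_n=\sqrt n(H-\hat H)$. Then

$$
\sqrt n(F-\hat F)=\big(\mathbb H_n-\hat F\,\mathbb H_n(1/2)\big)/\lambda.
$$

Under the posterior, $\lambda\to\lambda_0$ by Theorem 2. By (7), $E\|\hat\nu-K\nu_0\|_2^2\lesssim d/n$, so $\hat F\to F_0$ uniformly, in probability. Slutsky's lemma completes the proof. $\square$

### 3.5. Concluding remarks

**Smoothness.** The condition $s>3/2$ makes the error in the quadratic expansion (17) vanish. We do not claim that it is necessary. The range $1/2<s\le3/2$, mentioned as a possibility in [16], is not covered.

**The prior.** We use only that it is uniform on a uniformly bounded set, that this set contains a large enough ball around $Kv_0$, and that the intensities obey the stated bound.

## 4. Proofs of the main theorems

We write $h=v-v_0$ and $\nu=e^v$ throughout.

### 4.1. Gaussian approximation of the posterior

For a constant $M$, let

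$$
D=\{v\in V_J:\|v-v_0\|_2\le M\varepsilon\}.
$$

By (5), eventually $M\varepsilon<\gamma a_l$ for all $l<J$. Moreover $h=Kh+(Kv_0-v_0)$ for $v\in V_J$. Assumption 1, (3) and (5) therefore give

$$
D\subset\Theta,\qquad\sup_{v\in D}\|h\|_\infty\lesssim\sqrt d\,\varepsilon. \tag{8}
$$

By Lemma 3(a), $AV_J$ is a $d$-dimensional space of centred functions. Choose an $L^2(P)$-orthonormal basis $e_1,\dots,e_d$ of it, and set

$$
\xi_j(v)=\sqrt n\big(\langle Ah,e_j\rangle_P-\mathbb P_ne_j\big).
$$

Given the data, $\xi:V_J\to\mathbb R^d$ is an affine bijection. Let $\Gamma_n$ be the law on $V_J$ under which $\xi$ is standard normal.

**Proposition 6.** *If $M$ is large enough, then $\Pi_n(D)\to1$ and $\|\Pi_n-\Gamma_n\|_{TV}\to0$ in probability.*

The proof is in Section 5. We fix such an $M$.

### 4.2. Wavelet coefficients of a posterior draw

For $z\in\mathbb R^d$ define an array $Uz$ by

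$$
(Uz)_{lk}=\sum_jz_j\langle e_j,S\psi_{lk}\rangle_P\quad(l<J),\qquad(Uz)_{lk}=0\quad(l\ge J).
$$

Put $R_{lk}=S\psi_{lk}-QS\psi_{lk}$ for $l<J$. By Lemma 3 these $d$ functions are centred, and

$$
\|R_{lk}\|_P\lesssim d^{-1},\qquad\sum_{l<J,k}\|R_{lk}\|_P^2\lesssim d^{-1}. \tag{9}
$$

**Lemma 7.** *We have*

$$
\sup_{v\in D}\ \max_{l<J,k}\big|\sqrt n(\langle\nu,\psi_{lk}\rangle-\hat\nu_{lk})-(U\xi(v))_{lk}\big|=o_P(1), \tag{10}
$$

$$
\sup_{v\in D}\|\nu-K\nu\|_\infty\lesssim\varepsilon. \tag{11}
$$

*Proof.* Write $\nu=\nu_0+\nu_0h+\tau$, so that $|\tau|\lesssim h^2$ pointwise. By Lemma 3(a),

$$
\langle\nu,\psi_{lk}\rangle-\hat\nu_{lk}=\langle\tau,\psi_{lk}\rangle+\langle Ah,S\psi_{lk}\rangle_P-\mathbb P_nS\psi_{lk}.
$$

Substitute $S\psi_{lk}=\sum_j\langle e_j,S\psi_{lk}\rangle_P\,e_j+R_{lk}$. The difference in (10) then equals

$$
\sqrt n\langle\tau,\psi_{lk}\rangle+\sqrt n\langle Ah,R_{lk}\rangle_P-\sqrt n\,\mathbb P_nR_{lk}.
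$$

By (8), the first term is at most a multiple of $\sqrt n\|h\|_\infty\|h\|_2\lesssim d^{3/2}\log n/\sqrt n$. By (9), the second is at most a multiple of $\sqrt n\,\varepsilon/d=\sqrt{\log n/d}$. Both bounds tend to zero. The third term does not depend on $v$, and

$$
E\max_{l<J,k}(\sqrt n\,\mathbb P_nR_{lk})^2\le\sum_{l<J,k}\|R_{lk}\|_P^2\to0.
$$

This proves (10).

For (11), note that $\|\tau\|_\infty\lesssim d\varepsilon^2\lesssim\varepsilon$ and $\|h-Kh\|_\infty\lesssim d^{-s}\lesssim\varepsilon$. Thus $\nu=\nu_0+\nu_0Kh+O(\varepsilon)$ in $L^\infty$. Applying $\mathrm{Id}-K$ and using (4), we get

$$
\|\nu-K\nu\|_\infty\lesssim d^{-s}+d^{-1}\|Kh\|_\infty+\varepsilon\lesssim\varepsilon.\qquad\square
$$

### 4.3. Proof of Theorem 2

Bernstein's inequality [11, Section 3.1] implies that, for bounded $f$ and $x>0$,

$$
\Pr\Big(|(\mathbb P_n-P)f|>\sqrt{2x/n}\,\|f\|_P+x|f|_\infty/n\Big)\le2e^{-x}. \tag{12}
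$$

By (7), $\|S\psi_{lk}\|_P\lesssim1$ and $|S\psi_{lk}|_\infty\lesssim\sqrt d$ for $l<J$. Taking $x=\log n$ gives $\max_{l<J,k}|\mathbb P_nS\psi_{lk}|\lesssim\sqrt{\log n/n}$ with probability at least $1-2d/n$.

Under $\Gamma_n$, the $d$ variables $(U\xi)_{lk}$ are centred Gaussians with variances $\|QS\psi_{lk}\|_P^2\lesssim1$. They are therefore all $O(\sqrt{\log n})$ with probability tending to one. By Proposition 6 and (10), the bound

$$
\max_{l<J,k}|\langle\nu-\nu_0,\psi_{lk}\rangle|\lesssim\sqrt{\log n/n}
$$

holds on a subset of $D$ whose posterior mass tends to one in probability. On that subset (3) gives $\|K(\nu-\nu_0)\|_\infty\lesssim\varepsilon$. Now add (11) and $\|\nu_0-K\nu_0\|_\infty\lesssim\varepsilon$. $\square$

### 4.4. Proof of Theorem 4

Let $W$ be an isonormal Gaussian process on $L^2(P)$, and realise the limit as $\mathbb X_{lk}=W(S\psi_{lk})$. These variables have bounded variances. A union bound and the Borel–Cantelli lemma give $\max_k|\mathbb X_{lk}|=O(\sqrt l)$ almost surely. Hence $\mathbb X$ takes values in the separable Banach space $\mathcal M_0(\omega)$, and its law there is tight.

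The vector $\zeta=(W(e_j))_{j\le d}$ is standard normal, and $\mathbb X_{lk}-(U\zeta)_{lk}=W(R_{lk})$ for $l<J$. Since $\inf_l\omega_l>0$, (9) gives

$$
\|\mathbb X-U\zeta\|_\omega\lesssim\Big(\sum_{l<J,k}W(R_{lk})^2\Big)^{1/2}+\sup_{l\ge J}\omega_l^{-1}\max_k|\mathbb X_{lk}|\to0
$$

in probability.

Now let $\mathbb X_n=\sqrt n(\nu-\hat\nu)$. For $v\in D$ and $l\ge J$, (11) and (5) give

$$
|(\mathbb X_n)_{lk}|\le\sqrt n\,\|\nu-K\nu\|_\infty\|\psi_{lk}\|_1\lesssim\sqrt n\,\varepsilon\,d^{-1/2}=\sqrt{\log n}\lesssim\sqrt l.
$$

Together with (10), this shows that $\sup_{v\in D}\|\mathbb X_n-U\xi(v)\|_\omega=o_P(1)$.

Under $\Gamma_n$, the array $U\xi$ has the law of $U\zeta$. By the triangle inequality, the distance in the theorem is at most

$$
2\Pi_n(D^c)+\sup_{v\in D}\|\mathbb X_n-U\xi(v)\|_\omega+2\|\Pi_n-\Gamma_n\|_{TV}+E\min\big(2,\|U\zeta-\mathbb X\|_\omega\big).
$$

Each term tends to zero in probability. $\square$

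## 5. Proof of Proposition 6

### 5.1. Linearisation and stability

Put $g_v=p_v/p_0-1$.

**Lemma 8.** *The following hold uniformly in $v,v'\in\Theta$.*

*(a) $c\le p_v\le C$ and $|p_v-p_{v'}|_\infty\lesssim\|v-v'\|_\infty$.*

*(b) $|g_v|_q\lesssim\|h\|_q$ and $|g_v-Ah|_q\lesssim\|h\|_\infty\|h\|_q$.*

*(c) $\|h\|_2\lesssim|g_v|_2$.*

*Proof.* (a) The densities $\nu=e^v$ are uniformly bounded above and away from zero. By (1), $p_v(0)=e^{-\Delta\lambda}$, and $p_v\ge e^{-\Delta\lambda}\Delta\nu$ off the origin. The other two claims hold because $\operatorname{Exp}$ is bounded and Lipschitz on bounded subsets of a Banach algebra.

(b) Since $p_v=p_0*\operatorname{Exp}(T(\nu-\nu_0))$, we have

$$
p_0\,(g_v-Ah)=p_0*\Big(T(\nu-\nu_0-\nu_0h)+\sum_{j\ge2}\frac{(T(\nu-\nu_0))^{*j}}{j!}\Big).
$$

The right side has norm $O(\|h^2\|_q+\|h\|_q^2)$, which proves the second bound. The first follows from it and (7).

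(c) The function $Kv_0+\gamma/2$ belongs to $\Theta$, so $e^{\gamma/2}\Delta\int e^{Kv_0}<\pi$. Letting $n\to\infty$ gives $\Delta\lambda_0\le\pi e^{-\gamma/2}$.

Let $z_k$ and $z_k^0$, $k\in\mathbb Z$, be the Fourier coefficients of $\Delta\nu$ and $\Delta\nu_0$. Then $|z_k^0|\le\pi$ and

$$
|z_k-z_k^0|\le\Delta(\lambda+\lambda_0)\le\pi(1+e^{-\gamma/2})<2\pi.
$$

The entire function $(e^z-1)/z$ has no zero in $|z|<2\pi$, so it is bounded away from zero on every smaller disc. Hence $|z_k-z_k^0|\lesssim|e^{z_k}-e^{z_k^0}|$, uniformly in $k$ and $v$.

By (1), the measure $P_\nu/p_v(0)$ has Fourier coefficients $e^{z_k}$ and an atom of mass one at the origin. The atoms cancel when we subtract $P/p_0(0)$. Parseval's identity and (a) thus give

$$
\|h\|_2\lesssim\|\nu-\nu_0\|_2\lesssim\Big\|\frac{p_v}{p_v(0)}-\frac{p_0}{p_0(0)}\Big\|_2\lesssim|p_v-p_0|_2\lesssim|g_v|_2.\qquad\square
$$

Now let $f_v=\log(p_v/p_0)=\log(1+g_v)$ and $r_v=f_v-Ah$. By Lemma 8(a), the values of $g_v$ lie in a fixed compact subset of $(-1,\infty)$. On such a set, $t-\log(1+t)$ is comparable to $t^2$ and equals $t^2/2+O(|t|^3)$. Since $Pg_v=0$, Lemma 8 yields

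$$
|f_v|_q\lesssim\|h\|_q,\qquad|r_v|_q\lesssim\|h\|_\infty\|h\|_q, \tag{13}
$$

$$
-Pf_v\approx\|h\|_2^2,\qquad Pf_v=-\tfrac12\|Ah\|_P^2+O(\|h\|_\infty\|h\|_2^2). \tag{14}
$$

### 5.2. A uniform deviation bound

The set $\Theta$ lies in a ball of fixed radius in the $d$-dimensional space $(V_J,\|\cdot\|_\infty)$. By comparing volumes, it has an $n^{-2}$-net with at most $(Cn^2)^d\le n^{3d}$ points.

Apply (12) with $x=4d\log n=4n\varepsilon^2$ to $f_v$ and $r_v$ at each point of the net. By Lemma 8(a) and (7), both functions are Lipschitz in $v$ for the supremum norms. Passing from the net to all of $\Theta$ therefore costs $O(n^{-2})$. In view of (13), there is an event $\Omega_n$ of probability at least $1-4n^{-d}$ on which, for all $v\in\Theta$,

$$
|(\mathbb P_n-P)f_v|\lesssim\varepsilon\|h\|_2+\varepsilon^2,\qquad|(\mathbb P_n-P)r_v|\lesssim\|h\|_\infty\big(\varepsilon\|h\|_2+\varepsilon^2\big)+n^{-2}. \tag{15}
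$$

### 5.3. Localisation and likelihood expansion

**The posterior concentrates on $D$.** We have $\ell_n(v)-\ell_n(v_0)=n\mathbb P_nf_v$. On $\Omega_n$, (14) and (15) give, for all $v\in\Theta$,

$$
-Cn(\|h\|_2^2+\varepsilon^2)\le\ell_n(v)-\ell_n(v_0)\le-cn\|h\|_2^2+Cn\varepsilon^2. \tag{16}
$$

On the ball $\{v\in V_J:\|v-Kv_0\|_2\le\varepsilon\}$ we have $\|h\|_2\lesssim\varepsilon$, so this ball lies in $\Theta$ by (8). Since $\Theta$ lies in an $L^2$-ball of fixed radius, the small ball has prior mass at least $(c\varepsilon)^d\ge n^{-d}=e^{-n\varepsilon^2}$. Inserting (16) into Bayes' formula gives

$$
\Pi_n(D^c)\le\exp\{-(cM^2-C)n\varepsilon^2\}\quad\text{on }\Omega_n,
$$

with $c,C$ independent of $M$. This tends to zero when $M$ is large.

**The Gaussian concentrates on $D$.** For $v\in V_J$ write

$$
Ah=\sum_j\theta_je_j+h^\perp,\qquad\theta_j=\langle Ah,e_j\rangle_P=\xi_j/\sqrt n+\mathbb P_ne_j.
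$$

Here $h^\perp=(\mathrm{Id}-Q)A(Kv_0-v_0)$ does not depend on $v$, and $\|h^\perp\|_P\lesssim d^{-s}\lesssim\varepsilon$. By Lemma 3(a), $\|h\|_2^2\lesssim\sum_j\theta_j^2+\varepsilon^2$. The mean of $\sum_j\theta_j^2$ over $v\sim\Gamma_n$ and the data is $2d/n=o(\varepsilon^2)$. By Markov's inequality, $\Gamma_n(D)\to1$ in probability when $M$ is large.

**The two densities agree asymptotically on $D$.** Since $P(Ah)=0$, we have $\mathbb P_nf_v=\mathbb P_nAh+Pf_v+(\mathbb P_n-P)r_v$. By (8), (14) and (15), on $\Omega_n$ and uniformly in $v\in D$,

$$
\ell_n(v)-\ell_n(v_0)=n\mathbb P_nAh-\frac n2\|Ah\|_P^2+O(\eta_n), \tag{17}
$$

where $\eta_n=n\sqrt d\,\varepsilon^3=d^2(\log n)^{3/2}/\sqrt n\to0$ by (5).

Up to terms that do not depend on $v$, the main part of (17) is $n\sum_j(\theta_j\mathbb P_ne_j-\theta_j^2/2)$. Completing the square turns this into $-\frac12\sum_j\xi_j^2$, again up to such terms. The prior density is constant on $D\subset\Theta$. Hence on $\Omega_n$ the conditional laws $\Pi_n(\cdot\,|D)$ and $\Gamma_n(\cdot\,|D)$ have density ratio $e^{O(\eta_n)}$, and

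$$
\|\Pi_n-\Gamma_n\|_{TV}\lesssim\Pi_n(D^c)+\Gamma_n(D^c)+\eta_n.
$$

The right side tends to zero in probability, and $\Pr(\Omega_n)\to1$. $\square$
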